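\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\D}{D}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{{\mathbf{B}}}
\newcommand{\bI}{{\mathbf{I}}}
\newcommand{\bP}{{\mathbf{P}}}
\newcommand{\bs}{{\mathbf{s}}}
\newcommand{\bt}{{\mathbf{t}}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\cG}{{\mathcal{G}}}
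\newcommand{\cK}{{\mathcal{K}}}
\newcommand{\cO}{{\mathcal{O}}}
\newcommand{\cX}{{\mathcal{X}}}
\newcommand{\cY}{{\mathcal{Y}}}
\newcommand{\cZ}{{\mathcal{Z}}}
\newcommand{\zin}{z_{\mathrm{in}}}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\yin}{y_{\mathrm{in}}}
\newcommand{\zout}{z_{\mathrm{out}}}
\newcommand{\Oin}{\Omega_{\mathrm{in}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nP}[1]{\|#1\|_{\bP}}

\title{A Short Proof of the Sliding Bound for H\"older-Smooth\\
Variational Inequalities and Bilinear Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Nguyen and Gasnikov for
recursive sliding, and of its consequences for the problem
$\min_{x\in\cX}\max_{y\in\cY} f(x)+\ip{y,\bB x}-g(y)$ with H\"older-smooth $f$
and $g$. The algorithm, its step sizes and the constants in the gap bound are
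unchanged. The original proof is a backward induction on a potential that
couples all levels of the recursion. We instead analyze each component alone,
up to a residual that is a convex quadratic function of the iterate. One
application of Jensen's inequality then shows that the residuals have a
nonpositive sum. The argument does not need the loops to be nested. It
therefore also gives a single-loop method with arbitrary componentwise budgets,
whose complexity constant is absolute rather than exponential in the number of
components.
\end{abstract}

\section{Introduction}\label{sec:intro}

The terms of a structured optimization problem often differ in regularity and
in the price of an oracle call. Sliding methods query each term only as often as
its own regularity requires. A basic example is the saddle-point problem
\begin{equation}\label{prob:SPP}
  \min_{x\in\cX}\max_{y\in\cY}\;F(x,y)=f(x)+\ip{y,\bB x}-g(y),
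\end{equation}
with convex functions $f,g$, a matrix $\bB\in\R^{d_y\times d_x}$, and nonempty
closed convex sets $\cX\subseteq\R^{d_x}$, $\cY\subseteq\R^{d_y}$.

For H\"older-smooth $f$ and $g$, \citet{ng2026} bound the evaluations of $f'$,
the evaluations of $g'$, and the products with $\bB,\bB^\top$ separately. Their
main tool is a gap bound for an $n$-level recursive method with inexact oracles
(their Theorem~3.3). From it they derive a H\"older rate (Theorem~3.5) and a
contraction for Problem~\eqref{prob:SPP} (Theorem~4.4). We prove these three
theorems and their two corollaries from first principles, keeping their
numbering.

\subsection{Main Contributions}

\paragraph{A componentwise proof of the sliding bound.}
The induction hypothesis of \citet[Appendix~D]{ng2026} involves all $n$
transformed functions, the accumulated proximal coefficient of the outer
levels, and a distance term and an error term for every inner level. Our proof
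has no such joint invariant. It consists of two facts. First, each component
satisfies its own share of the bound, up to a residual, \emph{whatever feasible
points the innermost step returns} (Lemma~\ref{lem:component}). Second, the
residuals have a nonpositive sum (Lemma~\ref{lem:cancel}). The components meet
only in the second fact, whose proof is a single display.

\paragraph{H\"older-smooth bilinear problems.}
We state the H\"older rate for comparison points in a ball around the input.
The bilinear theorem can then use that rate directly, so the oracle tolerances
are balanced and the loop lengths are rounded only once.

\paragraph{Sliding without recursion.}
The same two facts apply to $n$ one-level methods that run side by side on
unrelated time grids (Theorem~\ref{thm:flat}). The budgets need not be sorted or
divide one another, and the constant $4^{n+2}$ in the complexity bound becomes
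$34$.

\subsection{Related Work}

\textbf{Sliding methods.}
Gradient sliding is due to \citet{lan2016}. \citet{lan2021,lan2022} developed
mirror-prox and accelerated versions for two components. The $n$-level
algorithm, its affine rescaling, its step sizes, and the gap bound for exact
Lipschitz gradients are due to \citet{bgk2025}; see Theorem~3 of the preprint
version, where the resulting complexity constant is $6^n$. \citet{ng2026}
extended the analysis to inexact oracles. The recent work of \citet{pod2026}
applies both results as black boxes. We know of no proof of the $n$-level bound
other than those of \citet{bgk2025} and \citet{ng2026}.

\textbf{One-component estimates.}
The ingredients of Lemma~\ref{lem:component} are known. Its first step iterates
the usual estimate for Nesterov's acceleration, in the rescaled form of
\citet{bgk2025}. Its second step is the estimate for the
forward--backward--forward step of \citet{tseng2000}; \citet{chen2017} combined
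acceleration with mirror-prox in a similar way. Analyzing the averaging for an
arbitrary input sequence is in the spirit of online-to-batch conversions
\citep{cutkosky2019,wang2021}. What we add is the convex residual and its
cancellation across components.

\textbf{H\"older gradients and bilinear coupling.}
The passage from H\"older continuity to an inexact oracle comes from
\citet{dgn2014} and \citet{nesterov2015}. The regularizer and the Lyapunov
function in Section~\ref{sec:SPP}, and the lower bound on the gap used with
them, are taken from \citet{ng2026}, who follow \citet{bgk2025}.

\textbf{Multi-timescale methods.}
The closest relative of Theorem~\ref{thm:flat} that we know is the primal--dual
method of \citet{zhang2025}. It updates dual blocks with different periods,
gives each block its own proximal term, and aggregates primal iterates over
each period. It treats bilinear problems with proximal access to the dual terms.

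\paragraph{Paper organization.}
Section~\ref{sec:def} fixes terminology. Sections~\ref{sec:VI}
and~\ref{sec:SPP} state the results for variational inequalities and for
Problem~\eqref{prob:SPP}. Appendix~\ref{app:alg} lists the algorithm,
Appendix~\ref{app:main} contains the new proof, and the remaining appendices
derive the consequences.

\section{Definitions and Notations}\label{sec:def}

Throughout, $\cZ\subseteq\R^d$ is nonempty, closed and convex, and $\bP$ is a
symmetric positive definite matrix. We write $\nP{z}=\ip{\bP z,z}^{1/2}$; a norm
without a subscript is Euclidean. The symbol $h'(u)$ stands for a subgradient of
a convex function $h$, and $\D_h(u,v)=h(u)-h(v)-\ip{h'(v),u-v}$. A condition on
$h'$ presupposes that subgradients exist and applies to all of them. In
particular, $h$ is \emph{$\mu$-strongly convex} on a set if
$\D_h(u,v)\ge\frac\mu2\|u-v\|^2$ there.

\begin{definition}
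A \emph{$(\delta,L)$-oracle} for $h$ on $\cZ$ assigns to each $v\in\cZ$ a pair
$(\tilde h(v),\tilde\nabla h(v))$ with
\begin{equation}\label{eq:oracle}
  0\le h(u)-\tilde h(v)-\ip{\tilde\nabla h(v),u-v}
  \le\tfrac L2\nP{u-v}^2+\delta\qquad\text{for all }u\in\cZ.
\end{equation}
\end{definition}

\begin{definition}
For $0\le\nu\le1$ and $H\ge0$, a convex function $h$ is
\emph{$(\nu,H)$-H\"older} on $\cZ$ if
$\|h'(u)-h'(v)\|_{\bP^{-1}}\le H\nP{u-v}^\nu$ for all $u,v\in\cZ$.
\end{definition}

\begin{definition}
An operator $Q\colon\cZ\to\R^d$ is \emph{monotone} if
$\ip{Q(u)-Q(v),u-v}\ge0$, and \emph{$M$-Lipschitz} if
$\|Q(u)-Q(v)\|_{\bP^{-1}}\le M\nP{u-v}$, for all $u,v\in\cZ$.
\end{definition}

\section{General Variational Inequalities}\label{sec:VI}

Let $p_1,\dots,p_n\colon\cZ\to\R$ be convex functions and let
$Q_1,\dots,Q_n\colon\cZ\to\R^d$ be operators. The gap of an output
$\zout\in\cZ$ at a comparison point $z\in\cZ$ is
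\[
  \cG(z)=\sum_{i=1}^n\cG_i(z),\qquad
  \cG_i(z)=p_i(\zout)-p_i(z)+\ip{Q_i(z),\zout-z}.
\]
Thus $\zout$ is a weak solution of the variational inequality given by
$\sum_ip_i$ and $\sum_iQ_i$ exactly when $\cG\le0$ on $\cZ$.

\subsection{Algorithm for Inexact Oracle}

\begin{assumption}\label{ass:Q}
Each $Q_i$ is monotone and $M_i$-Lipschitz on $\cZ$, where $M_i\ge0$.
\end{assumption}

\begin{assumption}\label{ass:p}
Each $p_i$ has a $(\delta_i,L_i)$-oracle on $\cZ$, where $\delta_i,L_i\ge0$.
\end{assumption}

The recursive sliding method (Algorithm~\ref{alg}) starts from $\zin\in\cZ$ and
runs $n$ nested loops of lengths $T_1,\dots,T_n$. An iteration of loop $k$ is
labeled by the counters $\bt=(t_1,\dots,t_k)$, where $0\le t_\ell<T_\ell$. There
are $N_k=T_1\cdots T_k$ such iterations, and each evaluates $\tilde\nabla p_k$
once and $Q_k$ twice. The parameters are
\begin{equation}\label{eq:params}
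  \alpha_0=1,\qquad
  \alpha_{t+1}=\frac{2}{1+\sqrt{1+4/\alpha_t^2}},\qquad
  \eta_\bt=L_k\prod_{\ell=1}^k\alpha_{t_\ell}
   +M_k\prod_{\ell=1}^k\frac{\alpha_{t_\ell}}{\alpha_{T_\ell-1}}.
\end{equation}

\begin{theorem}[\citealp{ng2026}]\label{thm:main}
Suppose that Assumptions~\ref{ass:Q} and~\ref{ass:p} hold with $L_i+M_i>0$ for
all $i$. For any positive integers $T_1,\dots,T_n$ and all $z\in\cZ$,
Algorithm~\ref{alg} with the parameters~\eqref{eq:params} satisfies
\begin{equation}\label{eq:main}
  \cG(z)\le\sum_{i=1}^n\left[
   \left(\frac{2^{2i-1}L_i}{N_i^2}+\frac{2^{i-1}M_i}{N_i}\right)\nP{\zin-z}^2
   +\delta_iN_i\right].
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, runs as follows. Iteration $\bt$ builds a
quadratic model $m_\bt$ of its component and receives a point $u_\bt$ from the
inner loops. If $u_\bt$ minimized $m_\bt$, the residual
$r_\bt(u)=\ip{\nabla m_\bt(u),u-z}$ would be nonpositive at $u_\bt$, and a
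one-component analysis would bound $\cG_i(z)$ by the $i$th term
of~\eqref{eq:main}. We carry out that analysis and keep the residuals. Each
$r_\bt$ is convex, and $u_\bt$ is an average of innermost iterates, so Jensen's
inequality moves every residual to the innermost iterates. There the residuals
add up to the optimality condition for the sum of the models.

\subsection{The H\"older Case}

\begin{assumption}\label{ass:holder}
Each $p_i$ is $(\nu_i,H_i)$-H\"older on $\cZ$.
\end{assumption}

\begin{theorem}[\citealp{ng2026}]\label{thm:holder}
Suppose that Assumptions~\ref{ass:Q} and~\ref{ass:holder} hold with $H_i+M_i>0$
for all $i$, and let $\Omega>0$. Run Algorithm~\ref{alg} with any loop lengths,
with $\tilde\nabla p_i=p_i'$, and with the parameters~\eqref{eq:params} for
\begin{equation}\label{eq:rho}
  L_i=H_i\rho_i^{\nu_i-1},\qquad \rho_i=2^i\,\Omega^{1/2}N_i^{-3/2}.
\end{equation}
Then every $z\in\cZ$ with $\nP{\zin-z}^2\le\Omega$ satisfies
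\begin{equation}\label{eq:holder}
  \cG(z)\le\sum_{i=1}^n\left[
   \frac{2^{i(1+\nu_i)}H_i\Omega^{(1+\nu_i)/2}}{(1+\nu_i)N_i^{(1+3\nu_i)/2}}
   +\frac{2^{i-1}M_i\Omega}{N_i}\right].
\end{equation}
\end{theorem}

\begin{corollary}[\citealp{ng2026}]\label{cor:complexity}
In the setting of Theorem~\ref{thm:holder}, let $\varepsilon>0$ and
\begin{equation}\label{eq:R}
  R_i\ge\max\left\{
  \left(\frac{H_i\Omega^{(1+\nu_i)/2}}{\varepsilon}\right)^{\frac2{1+3\nu_i}},
  \ \frac{M_i\Omega}{\varepsilon},\ 1\right\}.
\end{equation}
Number the components so that $R_1\le\dots\le R_n$. Then there are loop lengths
for which $\cG(z)\le n\varepsilon$ whenever $\nP{\zin-z}^2\le\Omega$, and each
of $p_i'$ and $Q_i$ is evaluated at most $4^{n+2}R_i$ times.
\end{corollary}

Both statements are proved in Appendix~\ref{app:holder}. The original ones are
the case of bounded $\cZ$, with $\Omega=\sup_{z\in\cZ}\nP{\zin-z}^2$ and
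equality in~\eqref{eq:R}. The constants~\eqref{eq:rho} are the original ones in
a shorter form (Remark~\ref{rem:params}).

\subsection{A Single-Loop Variant}

Jensen's inequality requires only that each component receive averages of one
common sequence of iterates. The averaging windows of different components may
overlap in any way. This leads to the method described and analyzed in
Appendix~\ref{app:flat}.

\begin{theorem}\label{thm:flat}
Under the assumptions of Theorem~\ref{thm:main}, let $N_1,\dots,N_n$ be
arbitrary positive integers. The single-loop method evaluates
$\tilde\nabla p_i$ at $N_i$ points and $Q_i$ at $2N_i$ points, and for all
$z\in\cZ$,
\begin{equation}\label{eq:flat}
  \cG(z)\le\sum_{i=1}^n\left[
   \left(\frac{2L_i}{N_i^2}+\frac{M_i}{N_i}\right)\nP{\zin-z}^2
   +\delta_iN_i\right].
\end{equation}
For this method, Corollary~\ref{cor:complexity} holds with $34$ in place of
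$4^{n+2}$ and without ordering the $R_i$.
\end{theorem}

\section{Bilinear Saddle-Point Problem}\label{sec:SPP}

We return to Problem~\eqref{prob:SPP}, with $\cZ=\cX\times\cY$, and assume that
it has a saddle point. Subgradients of $f$ and $g$ are taken in the ambient
spaces, and their H\"older conditions refer to the Euclidean norm.

\begin{assumption}\label{ass:f}
The function $f\colon\R^{d_x}\to\R$ is convex. On $\cX$ it is $\mu_x$-strongly
convex and $(\nu_x,H_x)$-H\"older, with $\mu_x\ge0$ and $H_x>0$. If $\nu_x=1$,
then $f$ has an $H_x$-Lipschitz gradient on all of $\R^{d_x}$.
\end{assumption}

\begin{assumption}\label{ass:g}
The same holds for $g\colon\R^{d_y}\to\R$ and $\cY$, with constants
$\mu_y,\nu_y,H_y$.
\end{assumption}

\begin{assumption}\label{ass:B}
There are constants $L_{xy}>0$ and $\mu_{xy},\mu_{yx}\ge0$ with
$\|\bB\|\le L_{xy}$, and subspaces $\cK_x\subseteq\ker\bB$ and
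$\cK_y\subseteq\ker\bB^\top$, such that
\begin{align*}
 \cX+\cK_x&=\cX, & f'(x)&\perp\cK_x\ \text{ on }\cX, &
 \|\bB e\|&\ge\mu_{xy}\|e\|\ \text{ for }e\perp\cK_x,\\
 \cY+\cK_y&=\cY, & g'(y)&\perp\cK_y\ \text{ on }\cY, &
 \|\bB^\top e\|&\ge\mu_{yx}\|e\|\ \text{ for }e\perp\cK_y.
\end{align*}
\end{assumption}

This covers both alternatives in the original assumption. Take $\cK_x=\{0\}$
when $\mu_{xy}^2$ is at most the smallest eigenvalue of $\bB^\top\bB$. Take
$\cK_x=\ker\bB$ when the condition $f'(x)\in\range\bB^\top$ and the smallest
positive eigenvalue are used. The choice of $\cK_y$ is symmetric.

Define
\begin{gather*}
 \beta_x=\frac{\mathbf 1_{\{\nu_y=1\}}}{4H_y},\qquad
 \beta_y=\frac{\mathbf 1_{\{\nu_x=1\}}}{4H_x},\qquad
 \delta_x=\mu_x+4\beta_x\mu_{xy}^2,\qquad
 \delta_y=\mu_y+4\beta_y\mu_{yx}^2 .
\end{gather*}
When $\delta_x,\delta_y>0$, put $\bP=\diag(\delta_x\bI,\delta_y\bI)$ and
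\[
 \kappa_{xy}=\frac{L_{xy}^2}{\delta_x\delta_y},\qquad
 \tilde H_q=H_q\delta_q^{-(1+\nu_q)/2},\qquad
 \theta_q=\frac{1-\nu_q}{1+3\nu_q},\qquad q\in\{x,y\}.
\]
For an input $\zin=(\xin,\yin)\in\cZ$, the three components are
\begin{equation}\label{eq:split}
\begin{gathered}
 p_1=f(x),\qquad p_2=g(y),\qquad
 p_3=\tfrac{\beta_x}2\|\bB x-g'(\yin)\|^2
    +\tfrac{\beta_y}2\|\bB^\top y+f'(\xin)\|^2,\\
 Q_1=Q_2=0,\qquad Q_3(x,y)=(\bB^\top y,-\bB x).
\end{gathered}
\end{equation}

Let $\cK=\cK_x\times\cK_y$. For $x\in\cX$ and $e\in\cK_x$, the subgradient
inequalities at $x$ and $x+e$ give $f(x+e)=f(x)$, and likewise for $g$. Hence
$F$, $\cZ$ and the set of saddle points are invariant under translation by
$\cK$. We may therefore fix a saddle point $z^*=(x^*,y^*)$ with
$\zin-z^*\perp\cK$. We also fix subgradients and normal vectors
$\xi\in N_\cX(x^*)$, $\zeta\in N_\cY(y^*)$ satisfying the optimality conditions
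\begin{equation}\label{eq:opt}
 f'(x^*)+\bB^\top y^*+\xi=0,\qquad g'(y^*)-\bB x^*+\zeta=0,
\end{equation}
and set
\[
 \Psi(z)=\nP{z-z^*}^2+12\D_f(x,x^*)+12\D_g(y,y^*).
\]

\begin{theorem}[\citealp{ng2026}]\label{thm:SPP}
Suppose that Assumptions~\ref{ass:f}--\ref{ass:B} hold, that
$\delta_x,\delta_y>0$, and that $\beta_x\delta_y\le\frac14$ and
$\beta_y\delta_x\le\frac14$. Suppose also that $\zeta=0$ if $\beta_x>0$ and that
$\xi=0$ if $\beta_y>0$. Given $\Oin>0$ with $\Psi(\zin)\le\Oin$, let
\[
 R_1=\max\Bigl\{\tilde H_x^{\frac2{1+3\nu_x}}\Oin^{-\theta_x},1\Bigr\},\quad
 R_2=\max\Bigl\{\tilde H_y^{\frac2{1+3\nu_y}}\Oin^{-\theta_y},1\Bigr\},\quad
 R_3=\max\{\sqrt{\kappa_{xy}},1\}.
\]
Apply Algorithm~\ref{alg} to~\eqref{eq:split}, with the components in
nondecreasing order of $R_i$ and the parameters specified in
Appendix~\ref{app:SPP}. Then $\Psi(\zout)\le\frac34\Oin$. The run uses
$\cO(R_1)$ evaluations of $f'$, $\cO(R_2)$ evaluations of $g'$, and $\cO(R_3)$
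products with $\bB$ and $\bB^\top$, with absolute implied constants.
\end{theorem}

\begin{corollary}[\citealp{ng2026}]\label{cor:restart}
Let the assumptions of Theorem~\ref{thm:SPP} hold for the input $z^0$, and let
$0<\varepsilon\le\Psi(z^0)$. Obtain $z^{s+1}$ from $z^s$ by that theorem with
$\Oin=\Omega_s=(3/4)^s\Psi(z^0)$. After
$S=\lceil\log_{4/3}(\Psi(z^0)/\varepsilon)\rceil$ runs we have
$\Psi(z^S)\le\varepsilon$, at the total cost shown in Table~\ref{tab}.
\end{corollary}

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}lcc@{}}
\toprule
Oracle & Exponent below $1$ & Exponent equal to $1$\\
\midrule
$f'$ & $\cO\bigl(S+\tilde H_x^{2/(1+3\nu_x)}\varepsilon^{-\theta_x}\bigr)$
     & $\cO\bigl((1+\sqrt{H_x/\delta_x})\,S\bigr)$\\
$g'$ & $\cO\bigl(S+\tilde H_y^{2/(1+3\nu_y)}\varepsilon^{-\theta_y}\bigr)$
     & $\cO\bigl((1+\sqrt{H_y/\delta_y})\,S\bigr)$\\
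$\bB,\bB^\top$ & \multicolumn{2}{c}{$\cO\bigl((1+\sqrt{\kappa_{xy}})\,S\bigr)$}\\
\bottomrule
\end{tabular}
\caption{Cost of the restarted method. For an exponent below $1$, the implied
constant depends on that exponent. Table~1 of \citet{ng2026} lists these rates
with the additive term $S$ suppressed.}
\label{tab}
\end{table}

The proofs are in Appendix~\ref{app:SPP}.

\section{Conclusions}

The sliding bound is a sum of $n$ one-component estimates, joined by Jensen's
inequality and by the optimality of the innermost iterates. The step sizes make
the weighted proximal coefficient constant on each level, so each level
telescopes once. The factors exponential in $n$ come only from nesting the
averaging weights, and they disappear when each component has its own time grid.
We have not revisited the stochastic and partially strongly convex extensions in
\citet{ng2026}.

\appendix

\section{The Sliding Algorithm}\label{app:alg}

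We regard the labels $\bt=(t_1,\dots,t_k)$ as the nodes of a tree with root
$\varnothing$. The depth of $\bt$ is $|\bt|=k$, and the leaves have depth $n$. We
write $\bt\preceq\bs$ if $\bt$ is a prefix of $\bs$, possibly $\bs$ itself.

\begin{algorithm}[H]
\caption{Recursive sliding \citep{bgk2025,ng2026}}\label{alg}
\begin{algorithmic}[1]
\State Set the global variables $z^1,\dots,z^n$ to $\zin$, and let
  $A_\varnothing$ be the identity map.
\State Output $\zout=u_\varnothing=\textsc{Slide}(\varnothing)$.
\Function{Slide}{$\bs$}
  \If{$|\bs|=n$}
    \State \Return
      $\argmin_{u\in\cZ}\sum_{\varnothing\ne\bt\preceq\bs}m_\bt(u)$
      \label{line:leaf}
  \EndIf
  \State $k=|\bs|+1$, \quad $\bar z_0=z^k$
    \Comment{$k$ and $\bar z_j$ are local}
  \For{$j=0,\dots,T_k-1$}
    \State $\bt=(\bs,j)$, \quad $z_\bt=z^k$, \quad
      $A_\bt(u)=A_\bs\bigl(\alpha_ju+(1-\alpha_j)\bar z_j\bigr)$
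    \State $m_\bt(u)=\ip{\tilde\nabla p_k(A_\bt(z_\bt))+Q_k(z_\bt),u}
      +\frac{\eta_\bt}2\nP{u-z_\bt}^2$
    \State $u_\bt=\textsc{Slide}(\bt)$
    \State $\bar z_{j+1}=(1-\alpha_j)\bar z_j+\alpha_ju_\bt$ \label{line:avg}
    \State $z^k\gets z_\bt^+=\argmin_{v\in\cZ}
      \bigl\{\ip{Q_k(u_\bt)-Q_k(z_\bt),v}
      +\frac{\eta_\bt}2\nP{v-u_\bt}^2\bigr\}$ \label{line:corr}
  \EndFor
  \State \Return $\bar z_{T_k}$
\EndFunction
\end{algorithmic}
\end{algorithm}

All generated points lie in $\cZ$. Each $A_\bt$ maps $\cZ$ into itself, and
\begin{equation}\label{eq:A}
  A_\bt(u)-A_\bt(v)=\Gamma_\bt(u-v),\qquad\text{where}\quad
  \Gamma_\bt=\prod_{\ell=1}^{|\bt|}\alpha_{t_\ell}.
\end{equation}

\begin{remark}
This is Algorithm~1 of \citet{ng2026} in lighter notation. Their $z^k_\bt$,
$\tilde z^k_\bt$ and $p_k^{k,\bt}$ are our $z_\bt$, $u_\bt$ and $m_\bt$. For
$i\ge k$, their $\hat p_i^{k,\bt}$ equals $\Gamma_\bt^{-1}p_i\circ A_\bt$, with
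oracle gradient $(\tilde\nabla p_i)\circ A_\bt$. Their warm-start lines pass the
latest proximal center of each level to the next iteration of that level, as the
variables $z^k$ do here.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By~\eqref{eq:params}, $\alpha_{j+1}^{-1}\ge\alpha_j^{-1}+\frac12$. Hence
$\alpha_j$ decreases and $\alpha_{T-1}\le2/T$. Also
$(1-\alpha_j)\alpha_j^{-2}$ equals $\alpha_{j-1}^{-2}$ for $j\ge1$ and vanishes
for $j=0$. Dividing by $\alpha_j^2$ and summing therefore proves the implication
\begin{equation}\label{eq:unroll}
  e_{j+1}\le(1-\alpha_j)e_j+\alpha_jb_j\quad(0\le j<T)
  \qquad\Longrightarrow\qquad
  e_T\le\sum_{j=0}^{T-1}\frac{\alpha_{T-1}^2}{\alpha_j}\,b_j .
\end{equation}
The same implication holds with equalities, for numbers or vectors.

Let $\gamma_k=\prod_{\ell\le k}\alpha_{T_\ell-1}\le2^k/N_k$, and give each node
$\bt$ of depth $k$ the weight $w_\bt=\gamma_k^2/\Gamma_\bt$. Then
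$w_\varnothing=1$, and the ratios $w_{(\bs,j)}/w_\bs$ are the coefficients
in~\eqref{eq:unroll} for $T=T_{|\bs|+1}$. Apply~\eqref{eq:unroll} to the constant
sequence $1$ and to line~\ref{line:avg}. This gives $w_\bs=\sum_jw_{(\bs,j)}$
and $w_\bs u_\bs=\sum_jw_{(\bs,j)}u_{(\bs,j)}$. Consequently, for every node
$\bt$,
\begin{equation}\label{eq:mean}
  w_\bt=\sum_{\text{leaves }\bl\succeq\bt}w_\bl,\qquad
  w_\bt u_\bt=\sum_{\text{leaves }\bl\succeq\bt}w_\bl u_\bl .
\end{equation}
For $|\bt|=k\ge1$ we have $\Gamma_\bt\ge\gamma_k$ and
$\eta_\bt=(L_k+M_k/\gamma_k)\Gamma_\bt$, so
\begin{equation}\label{eq:weights}
  \eta_\bt\ge L_k\Gamma_\bt+M_k,\qquad
  w_\bt\le\Gamma_\bt,\qquad
  w_\bt\eta_\bt=c_k:=L_k\gamma_k^2+M_k\gamma_k .
\end{equation}

Fix $z\in\cZ$. For $\bt\ne\varnothing$, define the \emph{residual}
\[
  r_\bt(u)=\ip{\nabla m_\bt(u),u-z}.
\]
It is a convex quadratic function of $u$, with Hessian $2\eta_\bt\bP$.

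\begin{lemma}[One component]\label{lem:component}
For every $1\le k\le n$,
\[
  \cG_k(z)\le\frac{c_k}2\nP{\zin-z}^2+\delta_kN_k
   +\sum_{|\bt|=k}w_\bt r_\bt(u_\bt).
\]
This remains true if line~\ref{line:leaf} returns arbitrary points of $\cZ$.
\end{lemma}

\begin{proof}
Let $h=p_k+\ip{Q_k(z),\cdot}$ and
$\Delta_\bt=\bigl[h(A_\bt(u_\bt))-h(A_\bt(z))\bigr]/\Gamma_\bt$, so that
$\Delta_\varnothing=\cG_k(z)$.

\smallskip\noindent\textbf{Step 1: From the root to depth $k$.}
Consider the loop in $\textsc{Slide}(\bs)$, where $|\bs|<k$. The function
$\phi(u)=\bigl[h(A_\bs(u))-h(A_\bs(z))\bigr]/\Gamma_\bs$ is convex and vanishes
at $z$. Hence
\[
  \alpha_j\Delta_{(\bs,j)}
  =\phi(\bar z_{j+1})-\phi\bigl(\alpha_jz+(1-\alpha_j)\bar z_j\bigr)
  \ge\phi(\bar z_{j+1})-(1-\alpha_j)\phi(\bar z_j).
\]
The last average is $u_\bs$, and $\phi(u_\bs)=\Delta_\bs$. Thus~\eqref{eq:unroll}
gives $w_\bs\Delta_\bs\le\sum_jw_{(\bs,j)}\Delta_{(\bs,j)}$. Summing over all
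$\bs$ of depth less than $k$, we obtain
\begin{equation}\label{eq:step1}
  \cG_k(z)\le\sum_{|\bt|=k}w_\bt\Delta_\bt .
\end{equation}

\noindent\textbf{Step 2: One node of depth $k$.}
Write $u,v,v^+,\eta,\Gamma$ for $u_\bt,z_\bt,z_\bt^+,\eta_\bt,\Gamma_\bt$. Put
$q=\tilde\nabla p_k(A_\bt(v))$ and $d=Q_k(u)-Q_k(v)$. For the query $A_\bt(v)$,
use the upper bound in~\eqref{eq:oracle} at $A_\bt(u)$ and the lower bound at
$A_\bt(z)$. By~\eqref{eq:A} and the monotonicity inequality
$\ip{Q_k(z),u-z}\le\ip{Q_k(u),u-z}$,
\[
  \Delta_\bt\le\ip{q+Q_k(v),u-z}+\ip{d,u-z}
   +\frac{L_k\Gamma}2\nP{u-v}^2+\frac{\delta_k}\Gamma .
\]
By line~\ref{line:corr}, $v^+$ is the $\bP$-projection of $u-\bP^{-1}d/\eta$
onto $\cZ$, so $\nP{v^+-z}\le\nP{u-z-\bP^{-1}d/\eta}$. Square this and use
$\|d\|_{\bP^{-1}}^2\le M_k^2\nP{u-v}^2\le\eta M_k\nP{u-v}^2$ to get
\[
  \ip{d,u-z}\le\frac\eta2\bigl(\nP{u-z}^2-\nP{v^+-z}^2\bigr)
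   +\frac{M_k}2\nP{u-v}^2 .
\]
Combine the last two displays using $L_k\Gamma+M_k\le\eta$ and the identity
\[
  \nP{u-v}^2+\nP{u-z}^2=2\ip{\bP(u-v),u-z}+\nP{v-z}^2 .
\]
Since $\nabla m_\bt(u)=q+Q_k(v)+\eta\bP(u-v)$, the result is
\begin{equation}\label{eq:step2}
  \Delta_\bt\le r_\bt(u_\bt)
   +\frac{\eta_\bt}2\bigl(\nP{z_\bt-z}^2-\nP{z_\bt^+-z}^2\bigr)
   +\frac{\delta_k}{\Gamma_\bt}.
\end{equation}

\noindent\textbf{Step 3: Telescoping.}
Insert~\eqref{eq:step2} into~\eqref{eq:step1}, and list the $N_k$ nodes of depth
$k$ in the order in which they are visited. The first center $z_\bt$ is $\zin$,
and each $z_\bt^+$ is the next center. By~\eqref{eq:weights}, all differences of
squared distances have the same coefficient $c_k/2$, so they telescope. Each
error term $w_\bt\delta_k/\Gamma_\bt$ is at most $\delta_k$.
\end{proof}

\begin{lemma}[Cancellation]\label{lem:cancel}
The residuals satisfy $\sum_{\bt\ne\varnothing}w_\bt r_\bt(u_\bt)\le0$.
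\end{lemma}

\begin{proof}
By~\eqref{eq:mean} and Jensen's inequality,
\[
  \sum_{\bt\ne\varnothing}w_\bt r_\bt(u_\bt)
  \le\sum_{\bt\ne\varnothing}\ \sum_{\text{leaves }\bl\succeq\bt}w_\bl r_\bt(u_\bl)
  =\sum_{\text{leaves }\bl}w_\bl
   \Bigl\langle\sum_{\varnothing\ne\bt\preceq\bl}\nabla m_\bt(u_\bl),\,
   u_\bl-z\Bigr\rangle\le0 .
\]
The last inequality is the first-order optimality condition for
line~\ref{line:leaf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sum Lemma~\ref{lem:component} over $k$ and apply Lemma~\ref{lem:cancel}. Since
$\gamma_k\le2^k/N_k$, we have
$c_k/2\le2^{2k-1}L_k/N_k^2+2^{k-1}M_k/N_k$, which gives~\eqref{eq:main}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:holder} and
Corollary~\ref{cor:complexity}}\label{app:holder}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Let $h$ be $(\nu,H)$-H\"older and let $\rho>0$. Integrate $h'$ along the segment
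from $v$ to $u$, and then bound the concave function $s\mapsto s^{(1+\nu)/2}$ by
its tangent at $s=\rho^2$. This gives
\[
  0\le\D_h(u,v)\le\frac H{1+\nu}\nP{u-v}^{1+\nu}
  \le\frac{H\rho^{\nu-1}}2\nP{u-v}^2+\frac{1-\nu}{2(1+\nu)}H\rho^{1+\nu}.
\]
So $(p_i,p_i')$ is a $(\delta_i,L_i)$-oracle with $L_i$ as in~\eqref{eq:rho} and
$\delta_i=\frac{1-\nu_i}{2(1+\nu_i)}H_i\rho_i^{1+\nu_i}$. Because
$4^i\Omega=N_i^3\rho_i^2$,
\[
  \frac{2^{2i-1}L_i\Omega}{N_i^2}+\delta_iN_i
  =\Bigl(\frac12+\frac{1-\nu_i}{2(1+\nu_i)}\Bigr)N_iH_i\rho_i^{1+\nu_i}
  =\frac{2^{i(1+\nu_i)}H_i\Omega^{(1+\nu_i)/2}}{(1+\nu_i)N_i^{(1+3\nu_i)/2}} .
\]
Now~\eqref{eq:holder} follows from~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
Let $N_i$ be the least power of two that is at least $4^{n+1}R_i$, and let
$N_0=1$. The $R_i$ are nondecreasing, so each $T_i=N_i/N_{i-1}$ is a positive
integer. By~\eqref{eq:R}, the two terms of the $i$th summand
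in~\eqref{eq:holder} are at most $2^{i(1+\nu_i)-(n+1)(1+3\nu_i)}\varepsilon$ and
$2^{i-1}4^{-n-1}\varepsilon$. Both are at most $\varepsilon/2$. Each oracle of
component $i$ is called at most $2N_i\le4^{n+2}R_i$ times.
\end{proof}

\begin{remark}\label{rem:params}
Drop the index $i$ and put $c=\frac{1-\nu}{2(1+\nu)}$. For $\nu<1$ and $H>0$,
\citet{ng2026} use $K=c^{\frac{1-\nu}{1+\nu}}H^{\frac2{1+\nu}}$, the tolerance
$\delta^\circ=(cK\rho^2)^{(1+\nu)/2}$, and the constant
$L=K(\delta^\circ)^{-\frac{1-\nu}{1+\nu}}$. These simplify to
$\delta^\circ=cH\rho^{1+\nu}$ and $L=H\rho^{\nu-1}$. For $\nu=1$ or $H=0$ they use
$\delta^\circ=0$ and $L=H$. In all cases their step sizes coincide with ours.
\end{remark}

\section{Proof of Theorem~\ref{thm:flat}}\label{app:flat}

\paragraph{The method.}
For each $i$, take a one-level copy of Algorithm~\ref{alg} for the pair
$(p_i,Q_i)$ alone, with input $\zin$ and loop length $N_i$. Denote its models,
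residuals and weights by $m_{i,j}$, $r_{i,j}$ and
$w_{i,j}=\alpha_{N_i-1}^2/\alpha_j$, where $0\le j<N_i$. The weights sum to one,
so we can cut $[0,1)$ into consecutive half-open intervals $I_{i,j}$ of lengths
$w_{i,j}$. Let $j_i(\tau)$ be the index with $\tau\in I_{i,j_i(\tau)}$.

Run all copies together as $\tau$ increases from $0$ to $1$. Copy $i$ forms
$m_{i,j}$ at the start of $I_{i,j}$. At the end of $I_{i,j}$ it receives the
point $u_{i,j}$ in place of the minimizer in line~\ref{line:leaf}, where
\[
  u(\tau)=\argmin_{u\in\cZ}\sum_{i=1}^nm_{i,j_i(\tau)}(u),\qquad
  u_{i,j}=\frac1{w_{i,j}}\int_{I_{i,j}}u(\tau)\,d\tau .
\]
Each model depends only on the past, and $u(\tau)$ changes only at endpoints of
the intervals. The method is therefore one loop over at most $\sum_iN_i$
breakpoints, and the integrals are finite sums. By~\eqref{eq:mean}, all copies
return the same point
$\zout=\sum_jw_{i,j}u_{i,j}=\int_0^1u(\tau)\,d\tau$.

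\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Lemma~\ref{lem:component}, applied to copy $i$, gives
\[
  \cG_i(z)\le\Bigl(\frac{2L_i}{N_i^2}+\frac{M_i}{N_i}\Bigr)\nP{\zin-z}^2
   +\delta_iN_i+\sum_jw_{i,j}r_{i,j}(u_{i,j}).
\]
By Jensen's inequality and the optimality of $u(\tau)$,
\[
  \sum_{i,j}w_{i,j}r_{i,j}(u_{i,j})
  \le\int_0^1\sum_{i=1}^nr_{i,j_i(\tau)}(u(\tau))\,d\tau\le0 .
\]
This proves~\eqref{eq:flat}. In the H\"older case, take
$N_i=\lceil16R_i\rceil$, $\rho_i=2\Omega^{1/2}N_i^{-3/2}$ and
$L_i=H_i\rho_i^{\nu_i-1}$. The one-level case of the calculations in
Appendix~\ref{app:holder} bounds each summand of~\eqref{eq:flat} by
$\varepsilon$. Finally, $2N_i\le34R_i$ because $R_i\ge1$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:SPP} and
Corollary~\ref{cor:restart}}\label{app:SPP}

We use one textbook fact \citep[Theorem~2.1.5]{nesterov2004}: a convex function
$h$ with an $H$-Lipschitz gradient on the whole space satisfies, for all $u,v$,
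\begin{equation}\label{eq:coco}
  \|\nabla h(u)-\nabla h(v)\|^2\le2H\D_h(u,v).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:SPP}]
\textbf{Step 1: Upper bound on the gap.}
In the $\bP$-norm, $p_1$ is $(\nu_x,\tilde H_x)$-H\"older and $p_2$ is
$(\nu_y,\tilde H_y)$-H\"older. The gradient of $p_3$ is Lipschitz with constant
\[
  \max\{\beta_xL_{xy}^2/\delta_x,\ \beta_yL_{xy}^2/\delta_y\}
  =\kappa_{xy}\max\{\beta_x\delta_y,\beta_y\delta_x\}\le\kappa_{xy},
\]
so $p_3$ is $(1,\kappa_{xy})$-H\"older. The operator $Q_3$ is skew-symmetric,
hence monotone, and is $\sqrt{\kappa_{xy}}$-Lipschitz. For $\Omega=\Oin$ and
$\varepsilon=\Oin/576$, the numbers $576^2R_i$ satisfy~\eqref{eq:R}. Run the
algorithm with the parameters that Corollary~\ref{cor:complexity} provides for
these numbers. Since $\nP{\zin-z^*}^2\le\Psi(\zin)\le\Oin$,
\begin{equation}\label{eq:upper}
  \cG(z^*)\le3\varepsilon=\Oin/192 .
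\end{equation}
Forming $p_3$ takes one extra call to each of $f'$ and $g'$, and a call to
$\nabla p_3$ or $Q_3$ takes at most four matrix--vector products. The stated
oracle counts follow.

\smallskip\noindent\textbf{Step 2: The iterates stay in $\zin+\cK^\perp$.}
By Assumption~\ref{ass:B}, all values of $p_i'$ and $Q_i$ on $\cZ$ are
orthogonal to $\cK$. Up to a constant, every objective minimized by the
algorithm is thus $\ip{c,u}+\frac\sigma2\nP{u-a}^2$, where $c\perp\cK$,
$\sigma>0$, and $a$ is a convex combination of earlier points. Because
$\cZ+\cK=\cZ$, the gradient $c+\sigma\bP(u-a)$ at the minimizer is orthogonal to
$\cK$. As $\bP\cK=\cK$, this gives $u-a\perp\cK$. All other points are convex
combinations of earlier ones, so every point lies in $\zin+\cK^\perp$. In
particular, $\zout-z^*\perp\cK$.

\smallskip\noindent\textbf{Step 3: Lower bound on the gap.}
Write $\zout=(x,y)$, $a=\bB(x-x^*)$ and $b=\bB x^*-g'(\yin)$. The $x$-block of
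$\cG(z^*)$ is
\[
  E_x=f(x)-f(x^*)+\ip{\bB^\top y^*,x-x^*}
   +\beta_x\bigl(\tfrac12\|a\|^2+\ip{a,b}\bigr).
\]
By~\eqref{eq:opt}, its first three terms add up to
$\D_f(x,x^*)-\ip{\xi,x-x^*}\ge\D_f(x,x^*)$. Next,
$\frac12\|a\|^2+\ip{a,b}\ge\frac14\|a\|^2-\|b\|^2$, and
$\|a\|\ge\mu_{xy}\|x-x^*\|$ by Step~2. If $\beta_x>0$, then $\nu_y=1$ and
$\zeta=0$, so $b=\nabla g(y^*)-\nabla g(\yin)$. Hence
$\beta_x\|b\|^2\le\frac12\D_g(\yin,y^*)$ by~\eqref{eq:coco}; this inequality is
trivial if $\beta_x=0$. Using also
$\frac14\D_f(x,x^*)\ge\frac{\mu_x}8\|x-x^*\|^2$, we find
\[
  E_x\ge\tfrac34\D_f(x,x^*)+\tfrac{\delta_x}{16}\|x-x^*\|^2
   -\tfrac12\D_g(\yin,y^*).
\]
The $y$-block obeys the symmetric bound, obtained by exchanging
$(x,f,\bB,\xi)$ with $(y,g,-\bB^\top,\zeta)$. Adding the two bounds gives
$16\,\cG(z^*)\ge\Psi(\zout)-\frac23\Psi(\zin)$. Together
with~\eqref{eq:upper}, this yields
$\Psi(\zout)\le(\frac23+\frac1{12})\Oin=\frac34\Oin$.
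\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:restart}]
By Step~2, $z^s-z^*\perp\cK$ for every $s$, so the same $z^*$ and $\Psi$ serve in
all runs. Theorem~\ref{thm:SPP} gives $\Psi(z^s)\le\Omega_s$ by induction, and
$\Omega_S\le\varepsilon$. The total number of calls to $f'$ is
\[
  \cO\Bigl(S+\tilde H_x^{2/(1+3\nu_x)}\sum_{s=0}^{S-1}\Omega_s^{-\theta_x}\Bigr).
\]
If $\nu_x=1$, the sum equals $S$ and $\tilde H_x=H_x/\delta_x$. If $\nu_x<1$, it
is geometric and at most $\varepsilon^{-\theta_x}/(1-(3/4)^{\theta_x})$, because
$\Omega_s>\varepsilon$ for $s<S$. The count for $g'$ is symmetric, and each run
uses $\cO(1+\sqrt{\kappa_{xy}})$ matrix--vector products.
\end{proof}

\end{document}
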